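\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Xm}{X_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Why GRPO Converges: A Hessian-Free Proof from One Tangent Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group Relative Policy Optimization (GRPO) divides the policy gradient of each prompt by the standard deviation of its reward. For log-linear policies, Ge, Yin, Liang and Zhang proved a convergence bound for GRPO that equals their bound for REINFORCE multiplied by $5/2$ times the average standard deviation. Their proof estimates the Hessian of the objective and then controls it on a ball around each iterate. We give a simpler proof that needs neither step. After an update, the success probability is the old one divided by an average of exponentials. Applying the tangent-line bound $1/y\ge 2-y$ to this ratio yields an ascent inequality whose error is proportional to the reward variance at the current iterate. This one lemma gives all four of their convergence theorems, including the one for importance-sampling GRPO. In the two theorems without orthogonality, it also allows steps four times as large and lowers the constant $8$ to $3/2$.
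\end{abstract}

\section{Introduction}

Reinforcement learning with verifiable rewards (RLVR) trains a language model on questions whose answers can be checked automatically. Two common update rules are REINFORCE \citep{williams1992}, which follows the gradient of the success probability, and GRPO \citep{shao2024}, which first divides that gradient by the standard deviation of the reward.

\citet{ge2026} explain this division as an adaptive step size. Their main result, Theorem~3.2, bounds the convergence rate of GRPO in terms of the reward standard deviations met during training. The proof takes a Hessian formula from \citet{lin2025} and bounds its norm by the reward variance. Since the variance changes during a step, this bound must then be extended to a ball, by a Lipschitz estimate and a two-case maximization, before Taylor's theorem can be used. Their results for interacting prompts need a second extension, based on the logarithm of the variance. This raises a question:
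\begin{center}
\textit{Can the gain of a step be bounded using only the policy at which the step starts?}
\end{center}
It can. Let $\pi_j$ be the current probability of output $j$, and let $p$ be that of the correct output. Suppose that a step raises the logit of $j$ by $u_j\in[-1,1]$ relative to the correct one. The success probability then changes by
\[
\frac{p}{\sum_j\pi_je^{u_j}}-p
\;\ge\;p\sum_j\pi_j(1-e^{u_j})
\;\ge\;-p\sum_j\pi_ju_j-\frac34\,p\sum_j\pi_ju_j^2 .
\]
The linear term is the inner product of the step with the gradient. The correct output has $u_j=0$, so the quadratic term has total weight $p(1-p)$, which is the reward variance. We draw three consequences.

\begin{itemize}[leftmargin=*]
\item \textbf{One elementary lemma.} The display above replaces the Hessian formula, its norm estimate and both extensions to a neighborhood (Lemma~\ref{lem:main}).
\item \textbf{The per-question rates in full.} We recover the REINFORCE and GRPO theorems of \citet{ge2026} with their assumptions, step sizes and constants (Theorems~\ref{thm:reinforce} and~\ref{thm:grpo}).
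\item \textbf{Sharper rates without orthogonality.} Averaging the same lemma over prompts gives their other two theorems, with a wider range of step sizes and a smaller constant (Theorems~\ref{thm:mean} and~\ref{thm:is}).
\end{itemize}

\paragraph{Related works.}
Appendix~\ref{app:rel} discusses earlier analyses and identifies the parts of the argument that come from them. None of our proofs depends on a cited result.

\section{Preliminaries and Problem Settings}

The model, algorithms and assumptions are those of \citet{ge2026}.

\paragraph{Notation.}
We write $[m]=\{1,\dots,m\}$. Vector norms are Euclidean, matrix norms are spectral, and $\mathbf e_j$ is the $j$th coordinate vector. Sums and minima over $t<T$ run over $t=0,\dots,T-1$, where $T\ge1$.

\subsection{Problem Setup}

\paragraph{RLVR.}
There are $n$ questions (prompts) $q_1,\dots,q_n$, outputs $o_1,\dots,o_K$ with $K\ge2$, and a reward $r(q_i,o_j)\in\{0,1\}$. The per-question and mean objectives are
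\[
J_i(\theta)=\sum_{j=1}^K\pi_\theta(o_j\mid q_i)\,r(q_i,o_j),
\qquad
J(\theta)=\frac1n\sum_{i=1}^nJ_i(\theta).
\]
The reward on $q_i$ has standard deviation $\sigma_i(\theta)=\sqrt{J_i(\theta)(1-J_i(\theta))}\le\frac12$.

\begin{assumption}[Unique correct answer]\label{ass:unique}
Each question $q_i$ has exactly one output $o_{a_i}$ with reward $1$.
\end{assumption}

\paragraph{Policy parametrization.}
The policy is log-linear in fixed features $x_{i,j}\in\mathbb R^d$:
\[
\pi_\theta(o_j\mid q_i)=\frac{\exp\ip{x_{i,j}}{\theta}}{\sum_{k=1}^K\exp\ip{x_{i,k}}{\theta}} .
\]
All outputs have positive probability, so $\sigma_i(\theta)>0$ under Assumption~\ref{ass:unique}. Let $X_i\in\mathbb R^{K\times d}$ have rows $x_{i,j}^\top$, and let $\Xm=\max_i\norm{X_i}>0$. With $R=\sqrt2\,\Xm$, we have
\begin{equation}\label{eq:diam}
\norm{x_{i,j}-x_{i,k}}=\norm{X_i^\top(\mathbf e_j-\mathbf e_k)}\le R .
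\end{equation}

\subsection{REINFORCE and GRPO}

Both methods start from a fixed $\theta_0$ and use exact per-question gradients. At iteration $t$, they draw $i_t\in[n]$ uniformly, independently of the past, and set
\begin{align*}
\text{REINFORCE:}\qquad&\theta_{t+1}=\theta_t+\eta\,\nabla J_{i_t}(\theta_t),\\
\text{GRPO:}\qquad&\theta_{t+1}=\theta_t+\eta\,\nabla J_{i_t}(\theta_t)/\sigma_{i_t}(\theta_t).
\end{align*}

\section{Theoretical Results}

We state the lemma first and then the four convergence theorems, which carry the same numbers as their counterparts in \citet{ge2026}.

\subsection{Local Lower Bound on the Objective Function}

\begin{lemma}[Variance-weighted ascent]\label{lem:main}
Let Assumption~\ref{ass:unique} hold, and let $i\in[n]$ and $\theta\in\mathbb R^d$. Then
\begin{equation}\label{eq:grad}
\norm{\nabla J_i(\theta)}\le R\,\sigma_i(\theta)^2,
\end{equation}
and every $v\in\mathbb R^d$ with $R\norm v\le1$ satisfies
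\begin{equation}\label{eq:ascent}
J_i(\theta+v)-J_i(\theta)\ge\ip{\nabla J_i(\theta)}{v}-\tfrac34R^2\sigma_i(\theta)^2\norm v^2 .
\end{equation}
\end{lemma}

Appendix~\ref{app:lemma} contains the proof. The variance in \eqref{eq:ascent} is evaluated at $\theta$ alone, and the radius $1/R$ does not shrink with it. This is why the lemma also applies when the step $v$ comes from a different prompt.

\subsection{Orthogonal Representation}

The rates are expressed through deterministic bounds on the standard deviations along the run of the algorithm in question.

\begin{assumption}[Bounded variance]\label{ass:var}
The numbers $C_{i,t}$ satisfy $\sigma_i(\theta_t)\le C_{i,t}\le\frac12$ almost surely, for all $i\in[n]$ and $t\ge0$.
\end{assumption}

From these numbers we form
\[
\mu_{k,t}=\frac1n\sum_{i=1}^nC_{i,t}^k,\qquad
C(i,T)=\frac5{2T}\sum_{t<T}C_{i,t},\qquad
C(T)=\frac5{2T}\sum_{t<T}\mu_{1,t}.
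\]
The per-question theorems also require that training on one prompt leaves the others unchanged.

\begin{assumption}[Orthogonal representation]\label{ass:orth}
$X_iX_k^\top=0$ whenever $i\ne k$.
\end{assumption}

\subsection{Convergence under the Orthogonal Representation Assumption}

\begin{theorem}[Per-question rate of REINFORCE]\label{thm:reinforce}
Let Assumptions~\ref{ass:unique} and~\ref{ass:orth} hold, and run REINFORCE with $\eta=1/\Xm^2$. For all $i\in[n]$ and $t\ge1$,
\[
\E J_i(\theta_t)-\E J_i(\theta_{t-1})\ge\frac{\E\norm{\nabla J_i(\theta_{t-1})}^2}{2n\Xm^2}.
\]
Consequently,
\[
\min_{t<T}\E\norm{\nabla J_i(\theta_t)}^2\le\frac{2n(1-J_i(\theta_0))\Xm^2}{T}.
\]
\end{theorem}

\begin{theorem}[Per-question rate of GRPO]\label{thm:grpo}
Let Assumptions~\ref{ass:unique}--\ref{ass:orth} hold, and run GRPO with $\eta=2/(5\Xm^2)$. For all $i\in[n]$ and $t\ge1$,
\begin{equation}\label{eq:grpo-step}
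\E J_i(\theta_t)-\E J_i(\theta_{t-1})\ge
\frac{\E\norm{\nabla J_i(\theta_{t-1})}^2}{5n\Xm^2\,c}
\qquad\text{for both }c=C_{i,t-1}\text{ and }c=C_{i,t}.
\end{equation}
Consequently,
\begin{equation}\label{eq:grpo-rate}
\min_{t<T}\E\norm{\nabla J_i(\theta_t)}^2\le\frac{2n(1-J_i(\theta_0))\Xm^2}{T}\cdot C(i,T).
\end{equation}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:orth}.

\begin{remark}
\citet{ge2026} state \eqref{eq:grpo-step} with $c=C_{i,t}$, whereas their proof derives it with $c=C_{i,t-1}$. Only the latter is needed for \eqref{eq:grpo-rate}. We prove both, so that either reading is covered.
\end{remark}

\subsection{Removing the Orthogonality Assumption}

For interacting prompts, \citet{ge2026} study the mean objective and introduce importance-sampling GRPO (IS-GRPO). Given the past, this method draws $i_t=i$ with probability $\sigma_i(\theta_t)/\sum_k\sigma_k(\theta_t)$ and sets
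\[
\theta_{t+1}=\theta_t+\eta\,\frac{\nabla J_{i_t}(\theta_t)}{2\sigma_{i_t}(\theta_t)} .
\]
Their bounds involve the coefficients
\[
D(T)=\frac2T\sum_{t<T}\mu_{2,t}\,\mu_{4,t},
\qquad
D_{\mathrm{IS}}(T)=\frac{\sum_{t<T}\mu_{4,t}}{\sum_{t<T}\mu_{1,t}^{-1}} .
\]

\begin{theorem}[REINFORCE without orthogonality]\label{thm:mean}
Let Assumptions~\ref{ass:unique} and~\ref{ass:var} hold, and run REINFORCE with $0<\eta\le2/\Xm^2$. Then
\[
\min_{t<T}\E\norm{\nabla J(\theta_t)}^2\le\frac{1-J(\theta_0)}{\eta T}+\frac32\,\eta\Xm^4D(T).
\]
\end{theorem}

\begin{theorem}[IS-GRPO without orthogonality]\label{thm:is}
Let Assumptions~\ref{ass:unique} and~\ref{ass:var} hold, and run IS-GRPO with $0<\eta\le2/\Xm^2$. Then
\[
\min_{t<T}\E\norm{\nabla J(\theta_t)}^2\le\frac{1-J(\theta_0)}{\eta T}\cdot\frac{4C(T)}5+\frac32\,\eta\Xm^4D_{\mathrm{IS}}(T).
\]
\end{theorem}

The proofs are in Appendix~\ref{app:is}. The original statements require $\eta\le1/(2\Xm^2)$ and have $8$ in place of $\frac32$, so they follow from these.

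\begin{remark}\label{rem:multi}
Lemma~\ref{lem:main} and all four theorems remain true if Assumption~\ref{ass:unique} is weakened to require only that each question has at least one correct and one incorrect output. See Appendix~\ref{app:multi}.
\end{remark}

\section{Conclusion}

The variance-dependent rates of \citet{ge2026} follow from the ratio form of the softmax and two scalar inequalities. The variance $p(1-p)$ enters as the success probability times the mass of the incorrect outputs, and no curvature estimate is needed along the step.

\paragraph{Limitation.}
Like the original theorems, ours concern stationarity for log-linear policies with exact per-question gradients. They are upper bounds and do not rank the algorithms on a given instance. Inequality~\eqref{eq:ascent} is one-sided: it suffices for convergence, but it does not reproduce the two-sided Hessian bound of \citet{ge2026}.

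\appendix

\section{Related Work}\label{app:rel}

\paragraph{Theory for GRPO.}
The closest work is \citet{ge2026}, which contains the only earlier proof of these theorems that we know. We keep its outer argument: a gradient bound proportional to the variance, decoupling by orthogonality, telescoping, and a moment comparison for IS-GRPO. Our contribution is the direct derivation of \eqref{eq:ascent}, which removes the need for their Lemmas~3.1, 3.3 and~E.1. In other directions, \citet{davis2025} show that GRPO optimizes a monotone transform of the success probability. \citet{bay2026} write its finite-group update as the standard deviation times the difference between the mean scores of correct and incorrect responses. Our gradient formula is the population form of that identity.

\paragraph{Softmax policy gradient.}
Analyses through smoothness include \citet{mei2020} for tabular policies and \citet{lin2025} for log-linear ones. \citet{mei2021} use non-uniform smoothness to justify normalized steps. \citet{liu2024} are closest to us in method: for tabular policies, they avoid smoothness by bounding the improvement directly from the update rule.

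\paragraph{Exponential weights and logistic models.}
Bounding a ratio of softmax normalizers with $e^u\le1+u+(e-2)u^2$ is a standard step in the analysis of Exp3 \citep{auer2002}. Measuring logits against one reference output is customary in multinomial logistic regression. For the logistic loss, \citet{bach2010} obtains expansions whose error is controlled by the curvature at the base point, and \eqref{eq:ascent} is an estimate of the same kind.

\section{Analysis of the Local Lower Bound}\label{app:lemma}

\subsection{Proof of Lemma~\ref{lem:main}}

Write $\pi_j=\pi_\theta(o_j\mid q_i)$, $p=\pi_{a_i}$ and $\sigma^2=p(1-p)$. Put $z_j=x_{i,j}-x_{i,a_i}$ and $u_j=\ip{z_j}{v}$. The policy at $\theta+v$ is proportional to $\pi_je^{u_j}$, and $z_{a_i}=0$. Hence
\begin{equation}\label{eq:ratio}
J_i(\theta+v)=\frac{p}{\sum_j\pi_je^{u_j}},
\qquad\text{and differentiating at $v=0$ gives}\qquad
\nabla J_i(\theta)=-\sum_{j\ne a_i}p\pi_jz_j .
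\end{equation}
The weights $p\pi_j$ with $j\ne a_i$ sum to $\sigma^2$, and $\norm{z_j}\le R$ by \eqref{eq:diam}. This proves \eqref{eq:grad}.

If $R\norm v\le1$, then $|u_j|\le R\norm v\le1$, so $e^{u_j}-1-u_j\le u_j^2\sum_{k\ge2}1/k!\le\frac34u_j^2$. Applying $1/y\ge2-y$, valid for all $y>0$, to the denominator in \eqref{eq:ratio} gives
\begin{align*}
J_i(\theta+v)-p
&\ge\sum_{j\ne a_i}p\pi_j(1-e^{u_j})
\ge-\sum_{j\ne a_i}p\pi_j\bigl(u_j+\tfrac34u_j^2\bigr)\\
&\ge\ip{\nabla J_i(\theta)}{v}-\tfrac34R^2\sigma^2\norm v^2,
\end{align*}
which is \eqref{eq:ascent}. \qed

\subsection{Several Correct Answers}\label{app:multi}

This subsection is needed only for Remark~\ref{rem:multi}. Let $S$ index the correct outputs of $q_i$, and let $p=\sum_{j\in S}\pi_j\in(0,1)$. In the definition of $z_j$, replace $x_{i,a_i}$ by the convex combination $p^{-1}\sum_{k\in S}\pi_kx_{i,k}$. We still have $\norm{z_j}\le R$. Moreover $\sum_{j\in S}\pi_ju_j=0$, so $e^u\ge1+u$ gives $A:=\sum_{j\in S}\pi_je^{u_j}\ge p$. With $B:=\sum_{j\notin S}\pi_je^{u_j}$,
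\[
J_i(\theta+v)=\frac{A}{A+B}\ge\frac{p}{p+B}\qquad\text{for all }v.
\]
Equality holds at $v=0$, so the two sides have the same gradient there. The right side is the ratio in \eqref{eq:ratio} with $u_j$ replaced by $0$ for $j\in S$. The proof of the lemma therefore goes through with ``$j\notin S$'' in place of ``$j\ne a_i$''. The proofs below make no further use of uniqueness.

\section{Convergence Analysis under Orthogonal Representation}\label{app:orth}

\subsection{Common Steps}

Fix $i$. For $k\ne i$, the gradient $\nabla J_k$ lies in the row space of $X_k$ by \eqref{eq:ratio}, so $X_i\nabla J_k=0$ by Assumption~\ref{ass:orth}. Thus $J_i$ can change only when $i$ is drawn, which has probability $1/n$ given the past.

In that case the step is $v=\alpha\nabla J_i(\theta)$ for some $\alpha>0$. Put $s=\alpha R^2\sigma_i(\theta)^2$. Then $R\norm v\le s$ by \eqref{eq:grad}, and \eqref{eq:ascent} reads
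\begin{equation}\label{eq:own}
J_i(\theta+v)-J_i(\theta)\ge\alpha\bigl(1-\tfrac34s\bigr)\norm{\nabla J_i(\theta)}^2
\qquad\text{if }s\le1 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:reinforce}}

Here $\alpha=1/\Xm^2$ and $s=2\sigma_i(\theta)^2\le\frac12$, so the coefficient in \eqref{eq:own} is at least $5/(8\Xm^2)\ge1/(2\Xm^2)$. Taking expectations gives the first claim. The second follows by summing over $t=1,\dots,T$, since the increments add up to at most $1-J_i(\theta_0)$. \qed

\subsection{Proof of Theorem~\ref{thm:grpo}}

Suppose that $i_{t-1}=i$, and write $\sigma=\sigma_i(\theta_{t-1})$. Here $\alpha=2/(5\Xm^2\sigma)$ and $s=\frac45\sigma\le\frac25$, so \eqref{eq:own} gives
\begin{equation}\label{eq:gain}
J_i(\theta_t)-J_i(\theta_{t-1})\ge\frac7{25}\cdot\frac{\norm{\nabla J_i(\theta_{t-1})}^2}{\Xm^2\,\sigma}.
\end{equation}
Since $\sigma\le C_{i,t-1}$ and $\frac7{25}>\frac15$, taking expectations proves \eqref{eq:grpo-step} for $c=C_{i,t-1}$. Summing over the $T$ steps gives
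\[
\min_{t<T}\E\norm{\nabla J_i(\theta_t)}^2\cdot\sum_{t<T}C_{i,t}^{-1}\le5n\Xm^2\,(1-J_i(\theta_0)).
\]
By Cauchy--Schwarz, $\sum_{t<T}C_{i,t}^{-1}\ge T^2/\sum_{t<T}C_{i,t}=5T/(2C(i,T))$. This proves \eqref{eq:grpo-rate}.

It remains to treat $c=C_{i,t}$. Suppose again that $i_{t-1}=i$. As in \eqref{eq:ratio}, the step divides the probability of each output $o_k$ by an average over $j$ of the numbers $\exp\ip{x_{i,j}-x_{i,k}}{v}\le e^{2/5}$. Hence $1-J_i$ is divided by at most $e^{2/5}$, while $J_i$ does not decrease, by \eqref{eq:gain}. Therefore $C_{i,t}\ge\sigma_i(\theta_t)\ge e^{-1/5}\sigma\ge\frac45\sigma$. Since $\frac7{25}\cdot\frac45>\frac15$, substituting this in \eqref{eq:gain} and taking expectations finishes the proof. \qed

\section{Convergence Analysis without Orthogonality}\label{app:is}

\subsection{Common Steps}

Let $\E_t$ denote expectation given $\theta_t$. Put $v=\theta_{t+1}-\theta_t$, $\sigma_i=\sigma_i(\theta_t)$ and $m_k=\frac1n\sum_i\sigma_i^k\le\mu_{k,t}$. By \eqref{eq:grad},
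\begin{equation}\label{eq:length}
\norm v\le\eta R\,\sigma_{i_t}^2\quad\text{for REINFORCE},
\qquad
\norm v\le\tfrac12\eta R\,\sigma_{i_t}\quad\text{for IS-GRPO}.
\end{equation}
In both cases $R\norm v\le\eta R^2/4\le1$. Averaging \eqref{eq:ascent} over the questions and then over the draw of $i_t$ gives
\begin{equation}\label{eq:mean}
\E_tJ(\theta_{t+1})-J(\theta_t)\ge\ip{\nabla J(\theta_t)}{\E_tv}-\tfrac32\Xm^2\,m_2\,\E_t\norm v^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:mean}}

We have $\E_tv=\eta\nabla J(\theta_t)$, and $\E_t\norm v^2\le2\eta^2\Xm^2m_4$ by \eqref{eq:length}. So \eqref{eq:mean} gives
\[
\E_tJ(\theta_{t+1})-J(\theta_t)\ge\eta\norm{\nabla J(\theta_t)}^2-3\eta^2\Xm^4\,\mu_{2,t}\,\mu_{4,t}.
\]
Take expectations and sum over $t<T$. The left side adds up to at most $1-J(\theta_0)$, and dividing by $\eta T$ gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:is}}

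Question $i$ is drawn with probability $\sigma_i/(nm_1)$. Together with \eqref{eq:length}, this gives
\[
\E_tv=\frac{\eta}{2m_1}\nabla J(\theta_t),
\qquad
\E_t\norm v^2\le\frac{\eta^2\Xm^2\,m_3}{2m_1}.
\]
Multiplying the Cauchy--Schwarz inequalities $m_2^2\le m_1m_3$ and $m_3^2\le m_2m_4$ shows that $m_2m_3/m_1\le m_4$. So \eqref{eq:mean} gives
\[
\E_tJ(\theta_{t+1})-J(\theta_t)\ge\frac{\eta}{2\mu_{1,t}}\norm{\nabla J(\theta_t)}^2-\frac34\eta^2\Xm^4\,\mu_{4,t}.
\]
Taking expectations and summing, we obtain
\[
\min_{t<T}\E\norm{\nabla J(\theta_t)}^2\cdot\sum_{t<T}\mu_{1,t}^{-1}
\le\frac{2(1-J(\theta_0))}{\eta}+\frac32\,\eta\Xm^4\sum_{t<T}\mu_{4,t}.
\]
Divide by $\sum_{t<T}\mu_{1,t}^{-1}$. The second term becomes $\frac32\eta\Xm^4D_{\mathrm{IS}}(T)$. In the first, use $\sum_{t<T}\mu_{1,t}^{-1}\ge T^2/\sum_{t<T}\mu_{1,t}=5T/(2C(T))$. \qed

\end{document}
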